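\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title{\textbf{Root-$n$ Evaluation of Deterministic Dose Rules\\ When the Basis Is Unknown}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

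\begin{abstract}
The value of a deterministic rule for a continuous treatment cannot be estimated at the root-$n$ rate in a nonparametric model. Sengupta and Imai recover this rate when the outcome regression is spanned by known basis functions of the covariates. We show that a finite basis only needs to exist. For a $d$-dimensional dose with known assignment density, unknown dose functions of H\"older smoothness $s$, and an unknown basis that is merely bounded and measurable, the minimax rate is exactly $n^{-\min\{1/2,\,3s/(2s+2d)\}}$. Root-$n$ estimation is thus possible if and only if $s\ge d/2$, whatever the dimension of the covariates and with no condition on signal strength. The upper bound is a reduction to the evaluation of interventions that have densities, so it extends to observational studies. It gives doubly robust estimators, and for $s>d/2$ it gives root-$n$ kernel balancing estimators that use no propensity score. For $s>d/2$ we also construct an asymptotically normal estimator that attains the semiparametric efficiency bound. The efficient weights balance the covariates at each dose and the doses at each covariate value.
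\end{abstract}

\section{Introduction}

A dosing guideline or a pricing rule assigns one treatment level $\pi(x)$ to each covariate value $x$. When the treatment is continuous, no unit in the data has received exactly the level that the rule recommends. The usual remedy is to smooth over nearby levels. This gives an error of order $n^{-s/(2s+d)}$ when the dose has dimension $d$ and the outcome regression has smoothness $s$ in the dose.

\citet{SI} show that covariate balancing can avoid this loss. They model the outcome regression as
\begin{equation}\label{eq:model}
m(a,x)=\phi(x)^\top\beta(a),
\end{equation}
where $\phi$ is a known finite vector of basis functions and $\beta$ is an unknown function of a scalar dose. Balancing $\phi$ within dose bins then gives root-$n$ inference, even for a deterministic rule, provided that $\pi(X)$ has a bounded density. Their rate condition amounts to $s>1/2$. An incorrect basis, however, generally makes the estimator inconsistent. They leave open how to relax this requirement, for example through a reproducing kernel Hilbert space (RKHS), and how to treat multidimensional doses.

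In this paper, both factors in \eqref{eq:model} are unknown and $d$ is arbitrary. One example is $m(a,x)=\phi_1(x)+\phi_2(x)\beta_2(a)$, with an arbitrary baseline, an arbitrary sensitivity to treatment, and a common dose-response shape of unknown form. We obtain three results.

First, when $s\ge d/2$, deterministic rules are no harder to evaluate than interventions with square-integrable densities. An estimator that is linear in the density and has error $\delta$ can be converted into an estimator with error $O(\delta)$ for deterministic rules (Theorem~\ref{thm:upper}). We get $\delta\asymp n^{-1/2}$ if the propensity score is known, or if the usual product of nuisance errors is small. For $s>d/2$, the same holds with no knowledge of the propensity score if the unknown basis lies in a given RKHS.

Second, the threshold $d/2$ is sharp. With a known propensity score, the minimax rate below it is $n^{-3s/(2s+2d)}$ (Theorem~\ref{thm:lower}). There are no logarithmic gaps, including at $s=d/2$. For a Lipschitz dose response and $d=1,2,3$, the smoothing rates $n^{-1/3},n^{-1/4},n^{-1/5}$ become $n^{-1/2},n^{-1/2},n^{-3/8}$.

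Third, for $s>d/2$ we attain the efficiency bound and give Wald intervals (Theorems~\ref{thm:clt} and~\ref{thm:eff}). The basis may be learned at an arbitrarily slow rate.

The key observation is that the value of a rule is the trace of a finite-rank operator on functions of the dose. The covariates do not appear in this operator except through averages. We estimate its trace by Gaussian elimination, carried out on independent noisy copies at a resolution that decreases after each pivot.

\subsection*{Related literature}

Smoothing methods for deterministic rules include \citet{CZK}, \citet{KZ} and \citet{KU}. \citet{Mou} characterize the minimax risk over RKHS balls and obtain nonparametric worst-case rates for deterministic rules. Root-$n$ results are available when one factor of \eqref{eq:model} is known: \citet{SI} take $\phi$ as known, and \citet{Dem} take $\beta$ as known. Our efficient weights satisfy the balancing conditions of both models at once. \citet{Kad} learn both factors in order to estimate conditional effects, but their error analysis takes the bases as given.

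Low rank with unknown factors has mainly been studied for finite tables. \citet{XYC} relax overlap through the duality of the nuclear and operator norms, which also underlies inequality~\eqref{eq:dual} below. \citet{Jed} study policy evaluation in low-rank bandits. \citet{XY} and \citet{Duan} give inference for linear forms, including the value of a matching, by debiasing and low-rank projection. These guarantees require a sample size that grows with the number of rows, and the inference results require a lower bound on the singular values. In our setting, a covariate value need never be observed twice. Moreover, over the class in our minimax theorem, $m$ has no uniformly consistent estimator.

Several of our tools are borrowed. The elimination step is Wedderburn's rank reduction \citep[see][]{CFG}, and deflation is standard in numerical trace estimation \citep{Mey}. Estimating products from independent subsamples follows \citet{BR} and \citet{NR}, and the lower bound uses random-sign mixtures as in \citet{Rob}. The kernel balancing estimator for interventions with densities is of the type studied by \citet{WC}, \citet{Kal}, \citet{HMZ} and \citet{HW}. Our pilot weights use the Riesz loss of \citet{CNS}.

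\section{The proposed methodology}

\subsection{Set up}

We observe $n$ independent copies of $(X,A,Y)$. The covariate $X$ has law $\PP_X$ on a standard Borel space $\mathcal X$, and the dose $A$ lies in $\A=[0,1]^d$. Let $Y(a)$ be the potential outcome, $Y=Y(A)$, and $m(a,x)=\E[Y(a)\mid X=x]$. Fix $s>0$, an integer $r\ge1$, and a constant $B\ge2$.

\begin{ass}[Unconfoundedness, positivity and noise]\label{a:data}
The potential outcomes are independent of $A$ given $X$, so that $\E[Y\mid A,X]=m(A,X)$. The conditional density $e(a,x)$ of $A$ given $X=x$ lies in $[B^{-1},B]$, and $\sigma^2(a,x):=\Var(Y\mid A=a,X=x)\le B$.
\end{ass}

Following \citet{SI}, a \emph{counterfactual weight} is a known signed kernel $f(da,x)$, and the estimand is
\[
\mu_f=\E\int m(a,X)f(da,X).
\]

\begin{ass}[Counterfactual weight]\label{a:f}
For all $x$, $|f|(\A,x)\le B$. For every Borel set $D\subseteq\A$ with Lebesgue measure $|D|$, $\E|f|(D,X)\le B|D|$.
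\end{ass}

These are the conditions that Sengupta and Imai use. For a deterministic rule, $f(\cdot,x)$ is the point mass at $\pi(x)$, and the assumption says that $\pi(X)$ has density at most $B$. The rule need not be continuous. Contrasts of two such rules are covered as well.

\begin{ass}[Unknown basis]\label{a:rank}
Equation~\eqref{eq:model} holds for some $p\le r$, some measurable $\phi:\mathcal X\to\mathbb R^p$ with $\sup_x\|\phi(x)\|\le B$, and some $\beta_1,\dots,\beta_p$ that are orthonormal in $L^2(\A)$ and satisfy $\|\beta_j\|_{C^s}\le B$.
\end{ass}

Here $C^s$ is the H\"older class, with $s=1$ meaning Lipschitz. None of $p$, $\phi$ and $\beta$ is known. Any finite set of $C^s$ functions can be orthonormalized, so orthonormality matters only for the uniformity of our bounds. The matrix $\E[\phi(X)\phi(X)^\top]$ may be arbitrarily close to singular.

We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the norm and inner product of $L^2(\A)$, $L^2(\PP_X)$ or $\mathbb L:=L^2(da\times\PP_X)$, and $(g\otimes u)(a,x)=g(a)u(x)$. For operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Let $V$ and $\Phi$ be the spans of the $\beta_j$ and of the $\phi_j$, with orthogonal projections $P_V$ and $P_\Phi$.

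\subsection{Balancing equations for an unknown basis}

Define operators $K:L^2(\A)\to L^2(\PP_X)$ and $M:L^2(\PP_X)\to L^2(\A)$ by
\[
(Kg)(x)=\int g(a)f(da,x),\qquad (Mu)(a)=\E[m(a,X)u(X)].
\]
Assumption~\ref{a:f} and the Cauchy--Schwarz inequality give $\|K\|\le B$. Also $\|M\|\le B$, and the range of $M$ lies in $V$. The estimand is a trace:
\begin{equation}\label{eq:trace}
\mu_f=\sum_{j=1}^p\ip{\phi_j,K\beta_j}=\tr(MK).
\end{equation}
More generally, for $t=\sum_{j\le q}g_j\otimes u_j$ put $F(t)=\sum_{j\le q}\ip{u_j,Kg_j}=\E\int t(a,X)f(da,X)$. The singular value decomposition of $t$ gives
\begin{equation}\label{eq:dual}
|F(t)|\le\sqrt q\,\|K\|\,\|t\|.
\end{equation}

\begin{defn}[Two-way balance]
A function $\omega\in\mathbb L$ \emph{balances} $f$ if, almost everywhere,
\begin{equation}\label{eq:balance}
\E[\phi(X)\omega(a,X)]=(K^*\phi)(a)\qquad\text{and}\qquad\int\beta(a)\omega(a,x)\,da=(K\beta)(x).
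\end{equation}
\end{defn}

The first equation is the population form of the bin-wise balancing equation of \citet{SI}, for the weights $\omega/e$. It removes the effect of errors in $\beta$. The second removes the effect of errors in $\phi$. Either one implies $\ip{\omega,m}=\mu_f$. The next result shows that the two can be solved together, even when $f$ has no density. Let
\[
\mathcal T=\Big\{\sum_{j\le p}(\beta_j\otimes u_j+v_j\otimes\phi_j):\ u_j\in L^2(\PP_X),\ v_j\in L^2(\A)\Big\}.
\]

\begin{prop}[Optimal weights]\label{p:weights}
Suppose that Assumptions~\ref{a:f} and~\ref{a:rank} hold, and let $\rho(a,x)$ be bounded above and away from zero. Among the functions that balance $f$, there is a unique minimizer $\omega_\rho$ of $\ip{\omega,\omega/\rho}$. It is the only balancing function of the form $\rho t_\rho$ with $t_\rho\in\mathcal T$, and
$\ip{\omega_\rho,\omega_\rho/\rho}\le2p\|K\|^2/\inf\rho$.
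\end{prop}

Every rule that satisfies Assumption~\ref{a:f} therefore has the same value as a signed intervention with a square-integrable density. That density depends on the unknown factors, so it cannot be used directly.

\subsection{Base estimators}

Our procedures use the outcomes through an estimator for interventions with densities.

\begin{defn}[Base estimator]
A \emph{base estimator with accuracy} $\delta$ computes, from $N$ observations, a linear map $\omega\mapsto T(\omega)$ such that
\[
\E\{T(\omega)-\ip{\omega,m}\}^2\le\delta^2\|\omega\|^2\quad\text{for each fixed }\omega\in\mathbb L.
\]
\end{defn}

\begin{example}[Augmented weighting]\label{ex:aipw}
Let $\check e\ge B^{-1}$ and $|\check m|\le\sqrt rB^2$ be fixed functions, or functions fitted on separate data on which we condition. Put
\[
T(\omega)=\frac1N\sum_{i=1}^N\Big[\int(\omega\check m)(a,X_i)\,da+\hat w_i(\omega)\{Y_i-\check m(A_i,X_i)\}\Big],\qquad\hat w_i(\omega)=\frac{\omega}{\check e}(A_i,X_i).
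\]
\end{example}

\begin{example}[Kernel balancing]\label{ex:kernel}
Suppose that $s>d/2$ and that $\|\phi_j\|_{\mathcal H}\le B$ for all $j$, where $\mathcal H$ is a separable RKHS with a known, bounded, measurable kernel. Let $\mathcal F$ be the tensor product of a Sobolev space $H^{s'}(\A)$, $d/2<s'<s$, with $\mathcal H$. Write $\kappa_{a,x}\in\mathcal F$ for its kernel sections, and let $\xi_i=\int\omega(a,X_i)\kappa_{a,X_i}\,da$. Put $T(\omega)=N^{-1}\sum_i\hat w_i(\omega)Y_i$, where $\hat w(\omega)$ minimizes
\begin{equation}\label{eq:kb}
\Big\|\frac1N\sum_{i=1}^N(w_i\kappa_{A_i,X_i}-\xi_i)\Big\|_{\mathcal F}^2+\frac1{N^2}\sum_{i=1}^Nw_i^2 .
\end{equation}
No propensity score is used. A known basis is the special case $\dim\mathcal H<\infty$.
\end{example}

\begin{prop}[Accuracy]\label{p:base}
Under Assumptions~\ref{a:data} and~\ref{a:rank}, Example~\ref{ex:aipw} has accuracy $C\{N^{-1/2}+\|(\check e-e)(\check m-m)\|\}$, and Example~\ref{ex:kernel} has accuracy $CN^{-1/2}$. The constant depends only on $(d,s,r,B)$ and, in the second case, on the kernel.
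\end{prop}

\subsection{Estimating the trace}\label{sec:alg}

Let $S_\ell$ be the space of piecewise polynomials of degree less than $s$ on the cubes of side $2^{-\ell_0-\ell}$ that partition $\A$. For $s\le1$, these are the functions that are constant on dose bins. Let $k_\ell=k_02^{d\ell}$ be the dimension of $S_\ell$ and $P_\ell$ the projection onto it. Put $Q_\ell=P_\ell-P_{\ell-1}$, with $Q_0=P_0$.

Every $v\in V$ has $\|v\|_{C^s}\le\sqrt rB\|v\|$. By Taylor's theorem, we can choose $\ell_0=\ell_0(d,s,r,B)$ so that $\|(I-P_\ell)v\|\le\frac122^{-s\ell}\|v\|$ for all $\ell\ge0$. Then $\|v\|\le2\|P_0v\|$, and hence
\begin{equation}\label{eq:approx}
\|(I-P_\ell)v\|\le2^{-s\ell}\|P_0v\|\qquad(v\in V,\ \ell\ge0).
\end{equation}

Split the data into $3\cdot2^r$ folds of size $N=\lfloor n/(3\cdot2^r)\rfloor$. Let $T^{(b)}$ be the base estimator on fold $b$, with known accuracy $\delta\le1$. Put
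\[
\vartheta=\min\{1,\ 3s/(s+d)\},
\]
and let $L\ge0$ be the least integer with $2^{-sL}\le\delta^\vartheta$. Identify $S_L$ with a Euclidean space, and define matrices on it by
\begin{equation}\label{eq:theta}
\Theta=\frac{P_LMKP_L}{B\delta},\qquad g^\top\hat\Theta_bh=\frac{T^{(b)}(g\otimes Kh)}{B\delta}\quad(g,h\in S_L).
\end{equation}
Our estimator $\hat\mu_f$ is $B\delta$ times an estimate of $\tr\Theta$. Using $\tr\hat\Theta_b$ would give the usual smoothing estimator, whose variance grows with $k_L$. We use one of the two procedures below instead. Their constants $\tau$ and $C_1$ are fixed in Appendix~\ref{app:upper}.

\paragraph{Elimination, for $s\ge d/2$.}
The procedure is recursive in the rank bound $r$, and it returns zero when $r=0$. Let $v_1,\dots,v_{k_0}$ be an orthonormal basis of $S_0$.
\begin{enumerate}
\item \emph{Choose a pivot.} For $j\le k_0$ and $0\le\ell\le L$, let $h_{j\ell}$ be the unit vector in the direction of $P_\ell\hat\Theta_1^\top v_j$, or $v_1$ if this vector is zero. Put
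\[
\gamma=\max_{j,\ell}\big\{\|P_0\hat\Theta_2h_{j\ell}\|-2\tau(\ell+1)\big\}.
\]
If $\gamma<1$, return zero. Otherwise let $h$ be a maximizing $h_{j\ell}$, and put $\hat c=\|P_0\hat\Theta_2h\|$ and $g=P_0\hat\Theta_2h/\hat c$.
\item \emph{Coarsen.} Let $L'$ be the largest $\ell\le L$ with $2^{d\ell/2}\le\gamma$, and put $P=P_{L'}$.
\item \emph{Eliminate.} Arrange the remaining matrices in disjoint pairs $(\hat\Theta_a,\hat\Theta_b)$. From each pair, form
\[
\hat z=\frac{P\hat\Theta_b^\top g}{\max\{g^\top\hat\Theta_bh,\ \hat c/2\}},\qquad\hat\Theta'=P\hat\Theta_a(P-h\hat z^\top).
\]
\item \emph{Recurse.} Apply the procedure with rank bound $r-1$ to the matrices $\hat\Theta'/C_1$ on $S_{L'}$. Return $C_1$ times its output, plus the value of $\hat z^\top\hat\Theta_ah$ from the first pair.
\end{enumerate}

\paragraph{Blockwise balancing, for $s<d/2$.}
For $1\le\ell\le L$, let $\hat U_{b\ell}=P_0\hat\Theta_bQ_\ell$, viewed as a matrix with $k_0$ rows, and let $\lambda_\ell=\tau2^{2(s+d)\ell/3}$. Put
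\[
W_\ell=\hat U_{1\ell}^\top(\hat U_{2\ell}\hat U_{1\ell}^\top+\lambda_\ell I)^{-1}\hat U_{2\ell},
\]
with $W_\ell=0$ if the inverse does not exist. Return $\tr\{\hat\Theta_3(P_0+W_1+\dots+W_L)\}$.

\section{Rates of convergence}

\subsection{Upper bounds}

\begin{theorem}[Reduction to interventions with densities]\label{thm:upper}
Suppose that Assumptions~\ref{a:data}--\ref{a:rank} hold, and that the base estimator has accuracy $\delta\le1$ on each fold. For each $\eta\in(0,1)$, there are tuning constants and a constant $C$, all depending only on $(d,s,r,B,\eta)$, such that
\[
\PP\Big(|\hat\mu_f-\mu_f|>C\delta^{\min\{1,\,3s/(s+d)\}}\Big)\le\eta .
\]
\end{theorem}

The bound holds in finite samples, so it also gives a confidence interval with uniform coverage. It does not depend on the covariate space or on the singular values of $m$. Combining it with Proposition~\ref{p:base} gives the following.

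\begin{corollary}[Experiments and observational studies]\label{c:rates}
Under Assumptions~\ref{a:data}--\ref{a:rank}, with probability at least $1-\eta$, the error of $\hat\mu_f$ is at most a constant times
\begin{enumerate}[label=(\alph*)]
\item $n^{-\min\{1/2,\,3s/(2s+2d)\}}$, if $e$ is known and we use Example~\ref{ex:aipw} with $\check e=e$;
\item $n^{-1/2}$, in the setting of Example~\ref{ex:kernel}, where $e$ is unknown;
\item $n^{-1/2}+\varepsilon$, if $s\ge d/2$ and we use Example~\ref{ex:aipw} with a known bound $\|(\check e-e)(\check m-m)\|\le\varepsilon$.
\end{enumerate}
\end{corollary}

The root-$n$ rate carries over to the choice of a rule.

\begin{corollary}[Learning a rule]\label{c:learn}
Let $\mathcal D$ be a finite set of rules that satisfy Assumption~\ref{a:f}. In case (a) with $s\ge d/2$, or in case (b), one can select a rule whose value is within $C\sqrt{\log(2|\mathcal D|/\eta)/n}$ of the best value in $\mathcal D$, with probability at least $1-\eta$. The constant does not depend on $\mathcal D$ or $\eta$.
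\end{corollary}

\subsection{A matching lower bound}

Let $\mathcal P_0$ be the set of laws that satisfy Assumption~\ref{a:rank} with $p=1$, in which $X$ and $A$ are independent and uniform on $[0,1]^d$ and $Y\in\{-1,1\}$. Take the rule $\pi(x)=x$. Assumptions~\ref{a:data} and~\ref{a:f} then hold, with known $e$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There is $c=c(d,s)>0$ such that, for all $n$,
\[
\inf_{\hat\mu}\sup_{\PP\in\mathcal P_0}\PP\Big(|\hat\mu-\mu_f|\ge c\,n^{-\min\{1/2,\,3s/(2s+2d)\}}\Big)\ge\frac13 .
\]
\end{theorem}

Corollary~\ref{c:rates}(a) is therefore optimal for every $s$ and $d$. Below the threshold, the rate is slower than the rate $n^{-2s/(2s+d)}$ familiar from bilinear functionals with one rough factor. In the least favorable construction, pairs of observations carry negligible information about $\mu_f$, and the leading information comes from triples.

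Neither structural assumption can be dropped. Let $\chi_0$ be a smooth bump with $\chi_0(0)=1$, let $h=n^{-1/(2s+d)}$, and let $c$ be small. The regressions $1/4$ and $1/4+ch^s\chi_0((a-\pi(x))/h)$ are within $O(cn^{-1/2})$ in $\mathbb L$, so they cannot be reliably distinguished from binary outcomes. Their values differ by $ch^s$. Taking $\pi(x)=x$ shows that no rate faster than $n^{-s/(2s+d)}$ is possible without the rank bound. Taking $\pi$ constant shows the same for rank one without Assumption~\ref{a:f}.

\section{Asymptotic inference}

\subsection{Asymptotic normality}

We now fix a law with $m\ne0$ and let $n\to\infty$. We take the representation \eqref{eq:model} to be minimal, so that $M$ has rank exactly $p$.

\begin{ass}[Conditions for normality]\label{a:clt}
We have $s>d/2$, and the base estimator is one of the following:
\begin{enumerate}[label=(\roman*)]
\item Example~\ref{ex:aipw}, with $\|\check e-e\|+\|\check m-m\|=\op(1)$ and $\|(\check e-e)(\check m-m)\|=\op(n^{-1/2})$;
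\item Example~\ref{ex:kernel}, with $\mathcal H$ dense in $L^2(\PP_X)$.
\end{enumerate}
In addition, a working weight $\hat\rho$, fixed or fitted on separate data, takes values in a fixed compact subset of $(0,\infty)$ and satisfies $\|\hat\rho-\rho\|=\op(1)$ for some fixed $\rho$.
\end{ass}

The choice $\hat\rho=1$ is always allowed. Set aside a pilot sample of size $n_0=\lceil n/\log n\rceil$.

\begin{prop}[Pilot estimates]\label{p:pilot}
Suppose that Assumptions~\ref{a:data}--\ref{a:rank} hold, that the base estimator has accuracy $O(n_0^{-1/2})$ on the pilot sample, and that $\hat\rho$ is as above. From the pilot sample one can construct $\hat p$, $\hat m$, $\hat\omega$, and functions $g_j\in L^2(\A)$ and $u_j\in L^2(\PP_X)$, $j\le\hat p$, of norm at most one, such that
\[
\PP(\hat p=p)\to1,\qquad\|\hat m-m\|+\|\hat\omega-\omega_\rho\|=\op(1),\qquad\|\Lambda^{-1}\|=\Op(1),
\]
where $\Lambda_{ij}=\ip{g_i,Mu_j}$.
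\end{prop}

When $e$ is known, condition (i) therefore imposes no restriction. We obtain a consistent $\check m$ by applying the proposition to another $n_0$ observations with inverse probability weighting, and truncating the result.

Proposition~\ref{p:pilot} gives no rate, so $T(\hat\omega)$ may have a bias much larger than $n^{-1/2}$. We estimate this bias as follows. Let $T$ be the base estimator on the remaining $n-o(n)$ observations, and let $T^{(1)}$ and $T^{(2)}$ be its versions on their two halves. Choose $L$ with $2^{-sL}\asymp n^{-1/2}$. Define $\hat b_j\in S_L$ and the imbalance operator $\Delta$ by
\[
\ip{\hat b_j,g}=T^{(1)}(g\otimes u_j)\quad(g\in S_L),\qquad(\Delta g)(x)=(Kg)(x)-\int\hat\omega(a,x)g(a)\,da .
\]
With $\hat\Lambda_{ij}=T^{(1)}(g_i\otimes u_j)$ and $\hat D_{ij}=T^{(2)}(g_i\otimes\Delta\hat b_j)$, put
\begin{equation}\label{eq:eff}
\tilde\mu_f=T(\hat\omega)+\tr(\hat\Lambda^{-1}\hat D),
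\end{equation}
omitting the second term if $\hat\Lambda$ is singular. Let $\bar m$ be $\hat m$ truncated at a known bound on $|m|$. Let $\hat\sigma^2$ be the empirical variance, over the observations used by $T$, of
\begin{equation}\label{eq:varest}
\hat w_i(\hat\omega)\{Y_i-\bar m(A_i,X_i)\}+\int(\hat\omega\bar m)(a,X_i)\,da .
\end{equation}

\begin{theorem}[Asymptotic normality and variance estimation]\label{thm:clt}
Under Assumptions~\ref{a:data}--\ref{a:rank} and~\ref{a:clt}, we have $\tilde\mu_f-\mu_f=n^{-1}\sum_{i}\psi_\rho(X_i,A_i,Y_i)+\op(n^{-1/2})$, where
\[
\psi_\rho=\int m(a,X)f(da,X)-\mu_f+\frac{\omega_\rho}{e}(A,X)\{Y-m(A,X)\}.
\]
Hence $\sqrt n(\tilde\mu_f-\mu_f)\to\mathcal N(0,\sigma_\rho^2)$ in distribution, with
\[
\sigma_\rho^2=\Var\Big\{\int m(a,X)f(da,X)\Big\}+\ip{\omega_\rho,\omega_\rho\sigma^2/e}.
\]
Moreover, $\hat\sigma^2\to\sigma_\rho^2$ in probability. If $\sigma_\rho>0$, the interval $\tilde\mu_f\pm z_{1-\eta/2}\hat\sigma/\sqrt n$ has asymptotic coverage $1-\eta$.
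\end{theorem}

\subsection{Efficiency and the cost of not knowing the basis}

\begin{theorem}[Semiparametric efficiency]\label{thm:eff}
In the setting of Theorem~\ref{thm:clt}, suppose that $\sigma^2$ is bounded away from zero, that $\E[Y^4\mid A,X]$ is bounded, and that $\rho=e/\sigma^2$. Consider the model of all laws that satisfy Assumptions~\ref{a:data}--\ref{a:rank} with $r=p$ and some finite $B$, with $\phi_j\in\mathcal H$ in case (ii). No regular estimator in this model has asymptotic variance below $\sigma_\rho^2$, even if $e$ is known.
\end{theorem}

Thus $\tilde\mu_f$ is efficient whenever $\hat\rho$ is consistent for $e/\sigma^2$, at any rate. A misspecified $\hat\rho$ affects only the variance.

\begin{example}[Uniform randomization]
Let $e=1$ and let $\sigma^2$ be constant. If $\bar\phi_1,\dots,\bar\phi_p$ is an orthonormal basis of $\Phi$, substitution in \eqref{eq:balance} shows that
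\[
\omega_\rho=\sum_jK^*\bar\phi_j\otimes\bar\phi_j+\sum_j\beta_j\otimes(I-P_\Phi)K\beta_j .
\]
The first sum is the limiting weight of \citet{SI}, which uses the true basis and yields their variance $\sigma^2_{\rm bal}$. The two sums are orthogonal, so
\[
\sigma_\rho^2=\sigma^2_{\rm bal}+\sigma^2\sum_{j=1}^p\|(I-P_\Phi)K\beta_j\|^2 .
\]
For a deterministic rule with $\pi(X)$ uniform, $\|K\|=1$. Not knowing the basis then adds at most $p\sigma^2$ to the asymptotic variance.
\end{example}

\section{Conclusion}

Root-$n$ evaluation of a deterministic dose rule does not require the analyst to specify a basis. If interventions with densities can be evaluated at this rate, it suffices that a finite basis exists, that the recommended doses have a bounded density, and that $s\ge d/2$. The smoothness condition cannot be weakened.

Our results have limitations. The constants in Theorem~\ref{thm:upper} grow rapidly with $r$, and the procedure uses known bounds on the model parameters. The Wald interval of Theorem~\ref{thm:clt} is justified for each fixed law, and we do not claim that it is uniform over laws with vanishing singular values. We have not studied numerical performance. It would be useful to find the sharp dependence on $r$, since this would extend the theory to regressions with infinitely many decaying singular values.

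\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{p:weights}}

The space $\mathcal T$ is the range of the orthogonal projection $\Pi=I-(I-P_V)\otimes(I-P_\Phi)$, so it is closed. Testing \eqref{eq:balance} against arbitrary $v_j$ and $u_j$ shows that $\omega$ balances $f$ if and only if
\begin{equation}\label{eq:riesz}
\ip{\omega,t}=F(t)\quad\text{for all }t\in\mathcal T .
\end{equation}
Each $t\in\mathcal T$ has rank at most $2p$. By \eqref{eq:dual}, $F(t)^2\le2p\|K\|^2\ip{\rho t,t}/\inf\rho$. The Riesz theorem gives a unique $t_\rho\in\mathcal T$ with $\ip{\rho t_\rho,t}=F(t)$ on $\mathcal T$, and $\ip{\rho t_\rho,t_\rho}\le2p\|K\|^2/\inf\rho$. Any other balancing function is $\rho t_\rho+\nu$ with $\nu\perp\mathcal T$. Its criterion is larger by $\ip{\nu,\nu/\rho}$. \qed

\subsection{Proof of Proposition~\ref{p:base}}

In Example~\ref{ex:aipw}, the bias is $\ip{\omega,(e/\check e-1)(m-\check m)}$, and each summand has second moment at most $C\|\omega\|^2$. This proves the first claim.

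In Example~\ref{ex:kernel}, the minimizer of \eqref{eq:kb} is linear in $\omega$ and does not depend on the outcomes. Compare it with $w_i=(\omega/e)(A_i,X_i)$. For this choice, the terms $w_i\kappa_{A_i,X_i}-\xi_i$ are independent, have mean zero, and have second moment at most $C\|\omega\|^2$. The expected minimum of \eqref{eq:kb} is therefore at most $C\|\omega\|^2/N$. Let $\mathcal I=N^{-1}\sum_i(\hat w_i\kappa_{A_i,X_i}-\xi_i)$ and $\epsilon_i=Y_i-m(A_i,X_i)$. Since $C^s$ embeds continuously in $H^{s'}$, we have $\|m\|_{\mathcal F}\le C$, and
\begin{equation}\label{eq:kdec}
T(\omega)-\ip{\omega,m}=\ip{m,\mathcal I}_{\mathcal F}+\frac1N\sum_i\hat w_i\epsilon_i+\frac1N\sum_i\Big\{\int(\omega m)(a,X_i)\,da-\ip{\omega,m}\Big\}.
\end{equation}
The bound on \eqref{eq:kb} shows that the first two terms have second moments at most $C\|\omega\|^2/N$. The third is a centered sample mean and obeys the same bound. \qed

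\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Call a matrix $\Theta$ on $S_L$ \emph{regular} if
\begin{equation}\label{eq:reg}
\|(I-P_\ell)\Theta x\|\le2^{-s\ell}\|P_0\Theta x\|\qquad(x\in S_L,\ 0\le\ell\le L).
\end{equation}
This implies $\|\Theta x\|\le2\|P_0\Theta x\|$. Call $\hat\Theta=\Theta+E$ a \emph{copy} of $\Theta$ if $\E(x^\top Ey)^2\le\|x\|^2\|y\|^2$ for all fixed $x$ and $y$. A copy need not be unbiased. For fixed matrices $G_1$, $G_2$ and $W$, a copy satisfies
\begin{equation}\label{eq:copy}
\E\|G_1EG_2\|_F^2\le\|G_1\|_F^2\|G_2\|_F^2,\qquad\E|\tr(EW)|\le\|W\|_* .
\end{equation}
The first bound follows entry by entry, and the second from the singular value decomposition of $W$. In this subsection, $\lesssim$ hides constants that depend only on $(d,s,r,k_0,\eta)$. We use two lemmas, which are proved after the theorem.

\begin{lemma}[Elimination]\label{l:elim}
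Let $s\ge d/2$ and let $\Theta$ be regular with rank at most $r$. Given at least $3\cdot2^r-2$ independent copies, and with suitable tuning constants, the elimination procedure estimates $\tr\Theta$ with error $\lesssim1$, with probability at least $1-\eta$.
\end{lemma}

\begin{lemma}[Blockwise balancing]\label{l:block}
Let $s<d/2$ and let $\Theta$ be regular. Given three independent copies, and with suitable $\tau$, blockwise balancing estimates $\tr\Theta$ with error $\lesssim2^{(d-2s)L/3}$, with probability at least $1-\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The matrix $\Theta$ in \eqref{eq:theta} has rank at most $r$. Its range lies in $P_LV$, so it is regular by \eqref{eq:approx}. We have $\ip{g,MKh}=\ip{g\otimes Kh,m}$ and $\|g\otimes Kh\|\le B\|g\|\|h\|$. Hence the $\hat\Theta_b$ are independent copies of $\Theta$. By \eqref{eq:trace} and \eqref{eq:approx},
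\[
|\mu_f-B\delta\tr\Theta|=|\tr\{(I-P_L)MK\}|\le rB^22^{-sL}\le rB^2\delta^\vartheta .
\]
If $s\ge d/2$, Lemma~\ref{l:elim} completes the proof. If $s<d/2$, then $2^L\le2\delta^{-3/(s+d)}$. Lemma~\ref{l:block} gives an estimation error of order $\delta\cdot\delta^{-(d-2s)/(s+d)}=\delta^{3s/(s+d)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:elim}]
We use induction on $r$, for all $L$ and $\eta$ at once. The case $r=0$ is trivial. Let $r\ge1$.

\emph{Step 1: the pivot bounds $\Theta$ at every resolution.} Put
\[
\tau_\ell=\tau(\ell+1),\qquad u_{j\ell}=P_\ell\Theta^\top v_j,\qquad\Gamma_{j\ell}=\frac{\|u_{j\ell}\|^2}{\|u_{j\ell}\|+\tau\sqrt{k_\ell}} .
\]
Let $(j^\circ,\ell^\circ)$ maximize $\Gamma_{j\ell}-4\tau_\ell$. This pair is not random. Write $u=u_{j^\circ\ell^\circ}$ and $\hat u=P_{\ell^\circ}\hat\Theta_1^\top v_{j^\circ}$. Let $\mathcal E$ be the event on which
\[
\|\hat u-u\|\le\tau\sqrt{k_{\ell^\circ}},\qquad|u^\top(\hat u-u)|\le\tau\|u\|,\qquad\|P_0E_2h_{j\ell}\|\le\tau_\ell\ \text{ for all }j,\ell .
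\]
The vectors $h_{j\ell}$ are independent of $E_2$. By \eqref{eq:copy} and Markov's inequality, $\PP(\mathcal E^c)\le(2+2k_0^2)/\tau^2$. Choose $\tau$ so that this bound equals $\eta/3$. From now on, condition on the first two copies and assume that $\mathcal E$ holds.

With $\gamma_+=\max(\gamma,0)$, we claim that
\begin{equation}\label{eq:Gamma}
\Gamma_{j\ell}\le\gamma_++4\tau_\ell\quad\text{for all }j,\ell .
\end{equation}
This is clear if $\Gamma_{j^\circ\ell^\circ}\le4\tau_{\ell^\circ}$. Otherwise $\|u\|>\tau$, so $u^\top\hat u>0$ and
\[
\|P_0\Theta h_{j^\circ\ell^\circ}\|\ge\frac{u^\top\hat u}{\|\hat u\|}\ge\frac{\|u\|(\|u\|-\tau)}{\|u\|+\tau\sqrt{k_{\ell^\circ}}}\ge\Gamma_{j^\circ\ell^\circ}-\tau .
\]
It follows that $\gamma\ge\Gamma_{j^\circ\ell^\circ}-4\tau_{\ell^\circ}$, which proves \eqref{eq:Gamma}.

For nonnegative numbers, $x^2\le\Gamma(x+y)$ implies $x\le\Gamma+\sqrt{\Gamma y}$. Regularity gives $\|\Theta P_\ell\|\le2\sqrt{k_0}\max_j\|u_{j\ell}\|$. With $a_\ell=\gamma_++\ell+1$, inequality \eqref{eq:Gamma} therefore yields
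\begin{equation}\label{eq:envelope}
\|\Theta P_\ell\|\lesssim a_\ell+(a_\ell2^{d\ell/2})^{1/2}.
\end{equation}

\emph{Step 2: coarsening changes the trace by a bounded amount.} Put $y_\ell=a_\ell2^{-d\ell/2}$. By the rank bound, \eqref{eq:reg} with $s\ge d/2$, and \eqref{eq:envelope},
\[
|\tr(Q_\ell\Theta Q_\ell)|\le r\|Q_\ell\Theta Q_\ell\|\lesssim2^{-d\ell/2}\|\Theta P_\ell\|\lesssim y_\ell+y_\ell^{1/2}.
\]
If $\gamma<1$, these bounds have a bounded sum over all $\ell$. Then $|\tr\Theta|\lesssim1$, and the output zero is accurate.

Suppose that $\gamma\ge1$. For $L'<\ell\le L$, the numbers $\gamma2^{-d\ell/2}$ are below one and decrease geometrically. Summing over these $\ell$ gives
\begin{equation}\label{eq:coarse}
|\tr\Theta-\tr(P\Theta P)|\lesssim1 .
\end{equation}
Also, $L'+1\lesssim2^{dL'/2}\le\gamma\le\hat c$. Hence \eqref{eq:envelope} gives $\|\Theta P\|\lesssim\hat c$, and $k_{L'}\le k_0\hat c^2$.

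\emph{Step 3: elimination lowers the rank.} At the level $\ell$ selected by the procedure, $\hat c\ge2\tau_\ell$. Thus $c:=g^\top\Theta h\ge\hat c-\tau_\ell\ge\hat c/2$, and $\|\Theta h\|\le2(\hat c+\tau_\ell)\le3\hat c$. Put $z=P\Theta^\top g/c$, so that $\|z\|\lesssim1$. Define
\[
\Theta'=P\Theta(P-hz^\top)=P\Big(\Theta-\frac{\Theta hg^\top\Theta}{c}\Big)P .
\]
The matrix in the last parentheses annihilates both $\ker\Theta$ and $h$, and $h\notin\ker\Theta$. So $\Theta'$ has rank at most $r-1$. Its range lies in that of $P\Theta$, so it is regular on $S_{L'}$. Finally,
\begin{equation}\label{eq:split}
\tr(P\Theta P)=\tr\Theta'+z^\top\Theta h .
\end{equation}

\emph{Step 4: elimination preserves the noise level.} Fix a pair $(a,b)$, and let $\tilde c=\max\{g^\top\hat\Theta_bh,\hat c/2\}$. Since $c\ge\hat c/2$, we have $|\tilde c-c|\le|g^\top E_bh|$. Also $\hat z-z=\{PE_b^\top g-(\tilde c-c)z\}/\tilde c$. Therefore, for every fixed $y$,
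\begin{equation}\label{eq:z}
\E\{(\hat z-z)^\top y\}^2\lesssim\|y\|^2/\hat c^2,\qquad\E\|\hat z\|^2\lesssim1+k_{L'}/\hat c^2\lesssim1 .
\end{equation}
For unit vectors $x,y\in S_{L'}$,
\begin{align*}
x^\top(\hat\Theta'-\Theta')y&=x^\top E_a(y-h\,\hat z^\top y)-(x^\top\Theta h)(\hat z-z)^\top y,\\
\hat z^\top\hat\Theta_ah-z^\top\Theta h&=\hat z^\top E_ah+(\hat z-z)^\top\Theta h .
\end{align*}
The vector $\hat z$ is independent of $E_a$, and $\|\Theta h\|\le3\hat c$. By \eqref{eq:z}, both expressions have second moment at most $C_1^2$, for a constant $C_1\lesssim1$. This is the constant used in the procedure.

The matrices $\hat\Theta'/C_1$ are thus independent copies of $\Theta'/C_1$, and there are at least $3\cdot2^{r-1}-2$ of them. By induction, the recursive call estimates $\tr\Theta'$ with error $\lesssim1$, except with probability $\eta/3$. By Markov's inequality, the same holds for the estimate of $z^\top\Theta h$. A union bound, together with \eqref{eq:coarse} and \eqref{eq:split}, completes the induction.
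\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:block}]
Fix $\ell\ge1$ and drop it from the notation where possible. Let $U=P_0\Theta Q$ and $N_b=\hat U_b-U=P_0E_bQ$. By \eqref{eq:reg}, $\|Q\Theta Qx\|\le2^{-s(\ell-1)}\|Ux\|$ for all $x$. Hence $Q\Theta Q=HU$ for a matrix $H$ with $k_0$ columns and $\|H\|\le2^{-s(\ell-1)}$.

Put $R=(UU^\top+\lambda I)^{-1/2}$, so that $\|R\|\le\lambda^{-1/2}$ and $\|RU\|\le1$. By \eqref{eq:copy},
\begin{equation}\label{eq:RU}
\E\|R\hat U_b\|_F^2\le2k_0(1+k_\ell/\lambda).
\end{equation}
We have $R(\hat U_2\hat U_1^\top+\lambda I)R=I+Z$, where $Z=RN_2(R\hat U_1)^\top+RU(RN_1)^\top$. Independence and \eqref{eq:copy} give, for $\tau\ge1$,
\[
\E\|Z\|_F^2\le6k_0^2(\lambda^{-1}+k_\ell\lambda^{-2})\le12k_0^3\tau^{-1}2^{-d\ell/3}.
\]
Choose $\tau$ so that the event $\mathcal E$ on which $\|Z\|\le1/2$ at every level has probability at least $1-\eta/2$. On $\mathcal E$, the inverse $G=(\hat U_2\hat U_1^\top+\lambda I)^{-1}$ equals $R(I+Z)^{-1}R$, and $\|(I+Z)^{-1}\|\le2$.

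The error at level $\ell$ is
\[
\tr(\hat\Theta_3W)-\tr(Q\Theta Q)=\tr(E_3W)+\tr\{(UW-U)H\}.
\]
On $\mathcal E$, we have $\|W\|_*\le2\|R\hat U_1\|_F\|R\hat U_2\|_F$. By \eqref{eq:copy} and \eqref{eq:RU}, $\E[|\tr(E_3W)|1_{\mathcal E}]\lesssim1+k_\ell/\lambda$.

For the second term, $\hat U_2W=\hat U_2-\lambda G\hat U_2$ implies $UW-U=N_2-(\lambda I+N_2\hat U_1^\top)G\hat U_2$. Thus, on $\mathcal E$,
\[
|\tr\{(UW-U)H\}|\le|\tr(N_2H)|+2\|\lambda R+N_2(R\hat U_1)^\top\|_F\,\|R\hat U_2H\|_F .
\]
The first term has mean $\lesssim2^{-s\ell}$. By \eqref{eq:copy}, the two Frobenius norms have second moments $\lesssim\lambda+1+k_\ell/\lambda\lesssim\lambda$ and $\lesssim2^{-2s\ell}$, respectively. The expected absolute error at level $\ell$, restricted to $\mathcal E$, is therefore
\[
\lesssim1+k_\ell/\lambda_\ell+2^{-s\ell}\lambda_\ell^{1/2}\lesssim2^{(d-2s)\ell/3}.
\]
At level zero it is at most $k_0$. Sum over $\ell\le L$ and apply Markov's inequality.
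\end{proof}

\subsection{Proofs of Corollaries~\ref{c:rates} and~\ref{c:learn}}

The estimand is bounded, so the claims are trivial when the folds are empty or $\delta>1$. Otherwise, Corollary~\ref{c:rates} follows from Theorem~\ref{thm:upper} and Proposition~\ref{p:base}.

For Corollary~\ref{c:learn} we use the standard median argument. Split the sample into $J=\lceil8\log(2|\mathcal D|/\eta)\rceil$ groups. On each group and for each rule, apply Theorem~\ref{thm:upper} with failure probability $1/4$. By Hoeffding's inequality, the median over groups has error above $C\sqrt{J/n}$ with probability at most $\exp(-J/8)\le\eta/|\mathcal D|$. Select the rule with the largest median and take a union bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct two priors on $\mathcal P_0$ such that $\mu_f$ is constant under each, and the two laws of the sample are within total variation $1/3$. Any estimator then errs by at least half the gap between the two values, with probability at least $1/3$, under one of the priors. For $s\ge d/2$, the constant regressions $m=\pm c_0n^{-1/2}$ with small $c_0$ suffice.

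Let $s<d/2$. Partition $[0,1]^d$ into $k=\lceil n^{3/(2s+2d)}\rceil^d\ge n$ equal cubes. Let $\chi\ne0$ be smooth and compactly supported in $(0,1)^d$, with $|\chi|\le1$ and $\int\chi=0$. Let $\chi_j$ be $\chi$ transported to cube $j$, with the same height. For independent uniform signs $\xi_j$, put $\chi_\xi=\sum_j\xi_j\chi_j$. For $\theta\in\{0,1\}$, define
\[
m_{\theta,\xi}(a,x)=\tfrac14\chi_\xi(x)\{1+\theta b\chi_\xi(a)\},\qquad b=c_0k^{-s/d}.
\]
For small $c_0$, we have $\|b\chi_\xi\|_{C^s}\le1$. The factor in braces then has $C^s$ norm at most $2$ and $L^2$ norm in $[1,2]$. After normalizing this factor, Assumption~\ref{a:rank} holds with $p=1$. Also $|m_{\theta,\xi}|\le1/2$, and $\mu_f=\theta b\|\chi\|^2/4$ for every $\xi$.

Condition on the pairs $(X_i,A_i)$, whose law does not depend on $\theta$. Form a multigraph on the cubes in which edge $i$ joins the cube $x_i$ containing $X_i$ to the cube $a_i$ containing $A_i$. Distinct connected components involve disjoint sets of signs. Under either prior, their outcomes are therefore independent.

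Suppose that a component is a tree with at most two edges. We show that the law of its outcomes does not depend on $\theta$. This law is determined by the means $\E Y_i$ and, if there are two edges, by $\E Y_iY_j$. The means vanish because $x_i\ne a_i$. The terms of $\E Y_iY_j$ that involve $\theta$ contain one of the factors
\[
\xi_{x_i}\xi_{x_j}\xi_{a_i},\qquad\xi_{x_i}\xi_{x_j}\xi_{a_j},\qquad\xi_{x_i}\xi_{a_i}\xi_{x_j}\xi_{a_j}.
\]
The first two have odd degree. In the third, the sign of a leaf appears exactly once. All three have mean zero.

Now take any other component, with $q$ edges. Given $\xi$, its outcomes are independent, with means in $[-1/2,1/2]$ that change by at most $b/4$ when $\theta$ changes. The squared Hellinger distance is subadditive over products and jointly convex. The squared Hellinger distance between the two mixtures on this component is therefore at most $Cqb^2$.

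Edge $i$ lies in such a component only if one of three events occurs:
\begin{itemize}
\item it is a loop, which has probability $1/k$;
\item another edge has both endpoints in $\{x_i,a_i\}$, which has probability at most $4n/k^2$;
\item a second edge meets it and a third meets one of these two, which has probability at most $n^2(4/k)(6/k)$.
\end{itemize}
Sum over components and average over the pairs $(X_i,A_i)$. The squared Hellinger distance between the two laws of the sample is at most
\[
C'b^2\big(n/k+n^3/k^2\big)\le2C'c_0^2,
\]
because $k\ge n$ and $k^{2+2s/d}\ge n^3$. For small $c_0$, the total variation distance is at most $1/3$. The gap between the two values is of order $b\asymp n^{-3s/(2s+2d)}$. \qed

\subsection{Proof of Proposition~\ref{p:pilot}}

Here $T$ is the base estimator on the pilot sample, and $\PP_0$ is the average over that sample. Let $(\varphi_i)$ be the cosine basis of $L^2(\A)$, which is uniformly bounded. Let $\zeta_j$ be $2^{-j}$ times the indicator of the $j$th set in a countable algebra that generates the Borel sets of $\mathcal X$. The map $Z\theta=\sum_j\theta_j\zeta_j$ from $\ell^2$ to $L^2(\PP_X)$ has norm at most one and dense range. Put $q=\lceil\log n\rceil$ and
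\[
\mathcal U=\Big\{\sum_{j\le q}\theta_j\zeta_j:\|\theta\|\le q\Big\},\qquad\mathcal V=\Big\{\sum_{j\le q}\theta_j\varphi_j:\|\theta\|\le q\Big\}.
\]
These sets increase to dense sets, so they approximate compact sets uniformly.

\emph{Rank and dose functions.} The matrix $\mathbf C=(\ip{\varphi_i\otimes\zeta_j,m})_{i,j\ge1}$ represents $MZ$, which has rank $p$ and range $V$. Its $q\times q$ corner $\mathbf C_q$ has rank at most $p$ and converges to $\mathbf C$. The estimate $\hat{\mathbf C}=(T(\varphi_i\otimes\zeta_j))_{i,j\le q}$ satisfies $\|\hat{\mathbf C}-\mathbf C_q\|_F=\Op(q/\sqrt{n_0})$.

Let $\hat p$ be the number of singular values of $\hat{\mathbf C}$ above $1/q$. By Weyl's inequality, $\hat p=p$ with probability tending to one, and we work on this event. Let $g_j$ be the $j$th left singular vector, read as a function through $(\varphi_i)$. Let $u_j$ be the image under $Z$ of the $j$th right singular vector. Then $\Lambda$ converges in probability to the diagonal matrix of the nonzero singular values of $\mathbf C$. By continuity of singular subspaces, the projection onto $\hat V=\operatorname{span}(g_j)$ converges in norm to $P_V$.

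\emph{Covariate functions.} Let $\hat\phi_j$ minimize $\frac12\PP_0u^2-T(g_j\otimes u)$ over $u\in\mathcal U$. This criterion involves $O(q^2)$ estimated quantities, each with root mean squared error $O(n_0^{-1/2})$, and their coefficients are bounded by a power of $q$. It therefore equals $\frac12\|u-M^*g_j\|^2-\frac12\|M^*g_j\|^2+\op(1)$ uniformly on $\mathcal U$. The functions $M^*g_j$ lie in a fixed compact set, so $\|\hat\phi_j-M^*g_j\|=\op(1)$. Hence
\[
\hat m:=\sum_jg_j\otimes\hat\phi_j=(P_{\hat V}\otimes I)m+\op(1)=m+\op(1)\quad\text{in }\mathbb L .
\]
Since $m$ has rank $p$, the Gram matrix of the $\hat\phi_j$ has an $\Op(1)$ inverse, and the projection onto their span $\hat\Phi$ converges to $P_\Phi$. Thus $\hat\Pi=I-(I-P_{\hat V})\otimes(I-P_{\hat\Phi})$ satisfies $\|\hat\Pi-\Pi\|=\op(1)$.

\emph{Weights.} Let $\hat t$ minimize
\[
\PP_0\Big\{\frac12\int(\hat\rho t^2)(a,X)\,da-\int t(a,X)f(da,X)\Big\}
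\]
over $t=\sum_j(g_j\otimes u_j'+v_j'\otimes\hat\phi_j)$ with $u_j'\in\mathcal U$ and $v_j'\in\mathcal V$. Each such $t$ is a combination of the $q^2$ bounded functions $\varphi_i\otimes\zeta_j$, with coefficients bounded by a power of $q$. As above, conditionally on $\hat\rho$, the criterion equals $\frac12\ip{\hat\rho t,t}-F(t)+\op(1)$ uniformly.

For these $t$, the function $t-\Pi t=(\hat\Pi-\Pi)t$ has rank at most $4p$. By \eqref{eq:riesz} and \eqref{eq:dual},
\[
|F(t)-\ip{\rho t_\rho,t}|=|F(t-\Pi t)-\ip{\rho t_\rho,t-\Pi t}|\le\op(1)\|t\| .
\]
Dominated convergence gives $\|(\hat\rho-\rho)t_\rho\|=\op(1)$. Up to a term that does not depend on $t$, the criterion is therefore
\[
\tfrac12\ip{\hat\rho(t-t_\rho),t-t_\rho}+\op(1)(1+\|t\|),
\]
uniformly over the feasible set. Each $\beta_j$ is within $\op(1)$ of a combination of the $g_i$ with $\Op(1)$ coefficients, and the same holds for $\phi_j$ and the $\hat\phi_i$. Hence some feasible $t$ is within $\op(1)$ of $t_\rho$. It follows that $\|\hat t-t_\rho\|=\op(1)$, and we take $\hat\omega=\hat\rho\hat t$. \qed

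\subsection{Proof of Theorem~\ref{thm:clt}}

In case (i) we condition on $(\check e,\check m)$. With probability tending to one, the base estimator then has accuracy $O(N^{-1/2})$ for all $N\le n$, as it does in case (ii). We use the following standard expansion, which is proved afterwards for completeness.

\begin{lemma}\label{l:linear}
Under the assumptions of Theorem~\ref{thm:clt}, fix $\omega\in\mathbb L$ and put $w_i=(\omega/e)(A_i,X_i)$. For $N\asymp n$,
\[
T(\omega)=\frac1N\sum_i\Big\{w_i\epsilon_i+\int(\omega m)(a,X_i)\,da\Big\}+\op(N^{-1/2}),\qquad\frac1N\sum_i\{\hat w_i(\omega)-w_i\}^2=\op(1).
\]
Moreover, $\E[N^{-1}\sum_i\hat w_i(\omega)^2]\le C\|\omega\|^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Condition on the pilot sample and on $\hat\rho$, and put $\varepsilon=\|\hat\omega-\omega_\rho\|=\op(1)$. Let $\Delta_\rho$ be defined as $\Delta$, with $\omega_\rho$ in place of $\hat\omega$. The two equations in \eqref{eq:balance} give $M\Delta_\rho=0$ and $\Delta_\rho M=0$. Therefore
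\begin{equation}\label{eq:small}
\|M\Delta\|+\|\Delta M\|\le2\|M\|\varepsilon,\qquad\|\Delta\|=\Op(1).
\end{equation}

\emph{An exact formula for the bias.} Let $G$ and $U$ be the maps on $\mathbb R^p$ with columns $g_j$ and $u_j$, so that $\Lambda=G^*MU$. When $\Lambda$ is invertible, $MU$ has range $V$, and $MU\Lambda^{-1}G^*$ is the identity on $V$. Thus $M=MU\Lambda^{-1}G^*M$. With $b_j=Mu_j$ and $D_{ij}=\ip{g_i,M\Delta b_j}$, cyclicity of the trace gives
\begin{equation}\label{eq:bias}
\mu_f-\ip{\hat\omega,m}=\tr(M\Delta)=\tr(\Lambda^{-1}D).
\end{equation}

\emph{Estimation of the bias.} By \eqref{eq:approx}, $\|(I-P_L)b_j\|=O(n^{-1/2})$. Together with the accuracy of $T^{(1)}$, this gives, for every fixed $v\in L^2(\A)$,
\[
\E\ip{v,\hat b_j-b_j}^2\le C\|v\|^2/n,\qquad\E\|\hat b_j-b_j\|^2\le Ck_L/n .
\]
The last quantity tends to zero, since $k_L\asymp n^{d/(2s)}$ and $s>d/2$. By \eqref{eq:small},
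\[
\|\Delta\hat b_j\|\le\|\Delta M\|+\|\Delta\|\|\hat b_j-b_j\|=\op(1).
\]
Now write
\[
\hat D_{ij}-D_{ij}=\big\{T^{(2)}(g_i\otimes\Delta\hat b_j)-\ip{g_i\otimes\Delta\hat b_j,m}\big\}+\ip{(M\Delta)^*g_i,\hat b_j-b_j}.
\]
The two halves of the sample are independent, so the first term is $\Op(n^{-1/2})\|\Delta\hat b_j\|$. The second is $\Op(n^{-1/2})\|M\Delta\|$. Both are $\op(n^{-1/2})$. Moreover, $D=\op(1)$ by \eqref{eq:small}, and $\hat\Lambda^{-1}-\Lambda^{-1}=\Op(n^{-1/2})$. Hence
\[
\tr(\hat\Lambda^{-1}\hat D)=\tr(\Lambda^{-1}D)+\op(n^{-1/2}).
\]

\emph{The expansion.} By \eqref{eq:bias}, and then by the accuracy of $T$ at $\hat\omega-\omega_\rho$,
\[
\tilde\mu_f-\mu_f=T(\hat\omega)-\ip{\hat\omega,m}+\op(n^{-1/2})=T(\omega_\rho)-\mu_f+\op(n^{-1/2}).
\]
The second balancing equation gives $\int(\omega_\rho m)(a,X)\,da=\int m(a,X)f(da,X)$. Lemma~\ref{l:linear} now yields the stated expansion, because the $o(n)$ omitted observations contribute $\op(n^{-1/2})$. The two parts of $\psi_\rho$ are uncorrelated, and the central limit theorem applies.

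\emph{The variance estimator.} Let $w_i=(\omega_\rho/e)(A_i,X_i)$. Lemma~\ref{l:linear} and linearity give $N^{-1}\sum_i\{\hat w_i(\hat\omega)-w_i\}^2=\op(1)$. The difference between \eqref{eq:varest} and $\psi_\rho(X_i,A_i,Y_i)+\mu_f$ is
\[
\{\hat w_i(\hat\omega)-w_i\}\{Y_i-\bar m(A_i,X_i)\}+w_i(m-\bar m)(A_i,X_i)+\int(\hat\omega\bar m-\omega_\rho m)(a,X_i)\,da .
\]
Each term has empirical mean square $\op(1)$. For the first, condition on the doses and covariates, and use the bound on $\sigma^2$. For the other two, use $\varepsilon=\op(1)$ and $\|\omega_\rho(\bar m-m)\|=\op(1)$, the latter by dominated convergence. The law of large numbers then gives $\hat\sigma^2\to\sigma_\rho^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:linear}]
The last claim is immediate in case (i). In case (ii) it follows from the bound on \eqref{eq:kb}.

In case (i), the difference between a summand of $T(\omega)$ and the corresponding summand of the expansion has mean $\op(n^{-1/2})$. Its second moment is at most $C\|\omega(\check e-e)\|^2+C\|\omega(\check m-m)\|^2$, which is $\op(1)$ by dominated convergence. The same quantity bounds $\E\{\hat w_i(\omega)-w_i\}^2$. Both claims follow.

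In case (ii), the remainder multiplied by $\sqrt N$ and the differences $\hat w_i(\omega)-w_i$ are linear in $\omega$, with mean squares at most $C\|\omega\|^2$. It therefore suffices to treat the dense set of functions $\omega=eg$ with $g\in\mathcal F$. Let $\hat\Sigma v=N^{-1}\sum_iv(A_i,X_i)\kappa_{A_i,X_i}$ and $\Sigma=\E\hat\Sigma$. Let $\bar\xi=N^{-1}\sum_i\xi_i$. The first-order condition of \eqref{eq:kb} gives
\[
\hat w_i=\hat g(A_i,X_i),\qquad\mathcal I=-\hat g/N,\qquad\text{where }\hat g=(\hat\Sigma+N^{-1}I)^{-1}\bar\xi .
\]
Put $\mathcal R=(I+N\hat\Sigma)^{-1}$, $\nu=\sqrt N(\hat\Sigma g-\bar\xi)$ and $y=\nu+g/\sqrt N$. Then $\hat g-g=-\sqrt N\mathcal Ry$, so
\[
\frac1N\sum_i(\hat w_i-w_i)^2\le\ip{y,\mathcal Ry}_{\mathcal F},\qquad\sqrt N\,\mathcal I=\mathcal Ry-g/\sqrt N .
\]
The vector $\nu$ is a normalized sum of i.i.d.\ centered square-integrable terms, so it is tight in $\mathcal F$. In view of \eqref{eq:kdec}, it remains to show that $\|\mathcal R\nu\|_{\mathcal F}=\op(1)$.

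Functions in $\ker\Sigma$ vanish almost everywhere, so $\nu$ lies almost surely in the closure of the range of $\Sigma$. For each $v\in\mathcal F$,
\[
\|\mathcal R\Sigma v\|_{\mathcal F}\le\|v\|_{\mathcal F}/N+\|(\hat\Sigma-\Sigma)v\|_{\mathcal F}=\op(1).
\]
Since $\|\mathcal R\|\le1$, the operator $\mathcal R$ tends to zero in probability, uniformly on compact subsets of that closure. Tightness of $\nu$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}

Let $\epsilon=Y-m(A,X)$. Let $\epsilon_c$ be $\epsilon$ truncated at $\pm c$ and then centered given $(A,X)$. Put $\zeta_c=\epsilon_c/\E[\epsilon_c\epsilon\mid A,X]$. By the moment conditions, $\zeta_c$ is bounded for large $c$, and $\E[(\zeta_c-\epsilon/\sigma^2)^2\mid A,X]\to0$ uniformly as $c\to\infty$.

Take a bounded centered function $b(x)$, a smooth vector function $v(a)$, and a bounded vector function $u(x)$. In case (ii), take the components of $u$ in $\mathcal H$. Put
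\[
m_\theta=(\phi+\theta u)^\top(\beta+\theta v),\qquad t=u^\top\beta+\phi^\top v\in\mathcal T .
\]
Keep $e$ fixed, multiply $\PP_X$ by $1+\theta b$, and multiply the conditional law of $Y$ by $1+(m_\theta-m)\zeta_c$. For small $|\theta|$, this defines a path in the model with regression $m_\theta$. Its score at $\theta=0$ is $S=b+t\zeta_c$. By \eqref{eq:riesz},
\[
\frac{d\mu_f}{d\theta}\Big|_{\theta=0}=\E\Big[b(X)\int m(a,X)f(da,X)\Big]+F(t)=\E[\psi_\rho S].
\]
By the convolution theorem \citep[Theorem~25.20]{vdV}, applied to this path, the limit law of any regular estimator has variance at least $(\E[\psi_\rho S])^2/\E S^2$.

For $\rho=e/\sigma^2$, Proposition~\ref{p:weights} gives
\[
\psi_\rho=\int m(a,X)f(da,X)-\mu_f+t_\rho\,\epsilon/\sigma^2,\qquad t_\rho\in\mathcal T .
\]
The functions $t$ above are dense in $\mathcal T$. Letting $t\to t_\rho$ and $c\to\infty$, with $b=\int m(a,\cdot)f(da,\cdot)-\mu_f$, we obtain scores $S\to\psi_\rho$ in mean square. The lower bound then tends to $\E\psi_\rho^2=\sigma_\rho^2$; if $\sigma_\rho=0$, there is nothing to prove. \qed

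\end{document}
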